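\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,algorithm,algorithmic,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator*{\argmax}{argmax}
\newcommand{\Clip}{\textsc{Clip}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\ph}{\bm{\varphi}}
\newcommand{\bx}{\bm{x}}
\newcommand{\tV}{\widetilde{V}}

\title{An Efficient Algorithm with $\sqrt{T}$ Regret for\\ Multichain Average-Reward Linear MDPs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study reinforcement learning along a single trajectory of a linear MDP whose optimal average reward $J^\ast(s)$ depends on the state, as happens when some transitions are irreversible.
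Existing regret bounds for average-reward linear MDPs require $J^\ast$ to be constant.
We remove this requirement.
Our algorithm guarantees $\sum_{t\le T}(J^\ast(s_t)-r(s_t,a_t))\le\tO(H\sqrt{d^3T})$, where $d$ is the feature dimension and $H$ bounds the span of the optimal bias.
This is the bound that clipped value iteration is known for under a constant gain, and it involves no mixing time, transient time or gap.
The running time does not depend on the number of states.
Without any knowledge of $H$, the same algorithm guarantees $\tO(H^2\sqrt{d^3T})$.
The algorithm builds on Hong and Tewari's idea of setting the clipping threshold from visited states.
The main new ingredient is a structural result: if the transition kernel has rank $d$, then $J^\ast(s_t)$ has total variation $\tO(d)$ under every policy.
\end{abstract}

\section{Introduction}

Average-reward reinforcement learning (RL) describes an agent that is never restarted.
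Such an agent may meet events that cannot be undone: a machine is damaged, a customer leaves, or a market settles into one of several regimes.
The best long-run reward still available, called the optimal gain $J^\ast(s)$, then depends on the current state $s$.
This is the \emph{multichain} case of Markov decision processes (MDPs), whose planning theory is classical \cite{puterman}.

Regret analysis has largely excluded this case.
If one uninformed action can be fatal, no learner can compete with $TJ^\ast(s_1)$, so it is customary to assume that $J^\ast$ is constant \cite{jaksch,regal,wei}.
That objection concerns the benchmark.
In discounted problems it is met by judging the learner from the states it actually occupies \cite{kakade,liusu}.
The average-reward counterpart is
\begin{equation}\label{eq:regret}
R_T=\sum_{t=1}^T\big(J^\ast(s_t)-r(s_t,a_t)\big).
\end{equation}
Under a constant gain, $R_T$ is the classical regret.
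The two also agree in expectation whenever no action lowers the expected gain, even if chance changes the gain irreversibly.

For linear MDPs \cite{jin} with constant gain, Wei et al.\ \cite{wei} obtain $\tO(\sqrt T)$ regret with an intractable algorithm, and Hong et al.\ \cite{hong} obtain it by value iteration.
Their method clips each value estimate to a narrow window above its minimum, which is justified because optimal values have a span that does not grow with the planning horizon.
In a multichain MDP the span grows linearly with the horizon, and this justification fails.
One can instead cut the trajectory into episodes of length $L$ and invoke a worst-case episodic bound.
That gives at best $\sqrt{LT}+T/L$, which is of order $T^{2/3}$.

Hong and Tewari \cite{ht} propose to position the window using only the states that the learner visits.
Their purpose is to save computation, but the idea has a second consequence.
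Such a window follows the learner, and is unaffected by low values elsewhere in the state space.
This suggests the following question.
\begin{quote}
\textit{Can a computationally efficient algorithm achieve $\tO(\sqrt T)$ regret in linear MDPs whose optimal gain is not constant?}
\end{quote}
We show that it can, using three techniques.

\paragraph{Clipping with Free Restarts}
We choose the clipping threshold at a visited state, and choose it again whenever a later state falls below the window.
These restarts add nothing to the regret.
As a result the threshold can move in both directions, and the width of the window can be selected online.

\paragraph{Bounded Variation of the Gain}
The process $J^\ast(s_t)$ is a bounded supermartingale.
Such a process can have total variation of order $\sqrt T$.
We prove that a kernel of rank $d$ allows only $\tO(d)$.

\paragraph{Dispersion Bonus}
Clipping hides the value of an action that has a small chance of raising the gain.
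We restore optimism with a bonus that bounds the spread of the next gain.
It is computed from features alone, without estimating $J^\ast$.

\begin{table}[t]
\caption{Regret bounds for average-reward linear MDPs. Here $H\ge1$ bounds the span of the optimal bias, and $S$ and $A$ are the numbers of states and actions.}
\label{tab}
\centering\small
\begin{tabular}{ccccc}
\toprule
Algorithm & Regret $\tO(\cdot)$ & Optimal gain & Uses $H$ & Computation $\mathrm{poly}(\cdot)$\\
\midrule
FOPO \cite{wei} & $H\sqrt{d^3T}$ & constant & yes & $T^d,A,d$\\
OLSVI.FH \cite{wei} & $\sqrt H(dT)^{3/4}$ & constant & for tuning & $T,A,d$\\
$\gamma$-LSCVI-UCB \cite{hong} & $H\sqrt{d^3T}$ & constant & yes & $T,S,A,d$\\
$\gamma$-DC-LSCVI-UCB \cite{ht} & $H\sqrt{d^3T}$ & constant & yes & $T,A,d$\\
\textbf{MC-LSCVI-UCB}, $H_0=H$ & $H\sqrt{d^3T}$ & \textbf{state-dependent} & yes & $T,A,d$\\
\textbf{MC-LSCVI-UCB}, $H_0=1$ & $H^2\sqrt{d^3T}$ & \textbf{state-dependent} & \textbf{no} & $T,A,d$\\
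\midrule
Lower bound \cite{wu} & $\Omega(d\sqrt{HT})$ & constant & & \\
\bottomrule
\end{tabular}
\end{table}

\subsection{Related Work}

Table~\ref{tab} places our result among the bounds for linear MDPs.
All earlier entries assume a constant gain, as does the extension to general function classes in \cite{loop}.
To our knowledge, ours is the first $\tO(\sqrt T)$ bound for multichain linear MDPs, with or without computational constraints.
We also know of no earlier efficient algorithm for linear MDPs that attains $\tO(\sqrt T)$ regret without a bound on the span or the mixing time, even when the gain is constant.

\paragraph{Beyond communicating MDPs}
The closest work is tabular.
Fruit et al.\ \cite{tucrl} allow non-communicating MDPs but start the learner in a communicating set, so the gain is constant along its trajectory.
Zurek and Chen \cite{zurek} treat multichain MDPs with a simulator, where the sample complexity also depends on a transient time.
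Zamir et al.\ \cite{zamir} prove variance-dependent bounds, with and without knowledge of the span, for the classical regret and for the discounted analogue of \eqref{eq:regret}.
These bounds all grow polynomially with the number of states.
For general environments, Leike et al.\ \cite{leike} prove sublinear regret under a recoverability condition similar to the one in Corollary~\ref{cor}.

\paragraph{Origins of the techniques}
Span truncation appears in \cite{scal}, and finite-horizon clipped value iteration in \cite{yu}.
Our accounting for restarts resembles Weber's fair-charge argument for the Gittins index \cite{weber}.
Penalizing wide windows follows the biased selection rules of \cite{pareto,cutkosky}.
Zhang et al.\ \cite{zhang} use low rank to bound a different total variation, that of optimal values across horizons.
The matrix in our bonus is a form of online $\ell_1$ Lewis weighting \cite{cohen,woodruff}, and is related to uncertainty weighting \cite{he}.
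We compress it by a Johnson--Lindenstrauss projection \cite{dg}.
Random approximations of elliptical bonuses also appear in \cite{ash}.

\section{Preliminaries}

\paragraph{Notations}
We write $\|\bm y\|_M=\sqrt{\bm y^\top M\bm y}$, $y_+=\max\{y,0\}$, $[n]=\{1,\dots,n\}$ and $\Clip(y;l,u)=\min\{\max\{y,l\},u\}$.
The symbol $\cO$ hides absolute constants, and $\tO$ also hides logarithmic factors.
All functions on the state space are taken to be measurable.

\subsection{Multichain Average-Reward RL}

An MDP has a measurable state space $\cS$, a set $\cA$ of $A<\infty$ actions, a known reward $r:\cS\times\cA\to[0,1]$ and an unknown kernel $P$.
We write $[Pf](s,a)=\int f(s')P(ds'|s,a)$.
Starting from an arbitrary $s_1$, the learner chooses $a_t$ and observes $s_{t+1}\sim P(\cdot|s_t,a_t)$ for $t=1,\dots,T$.
There are no resets.
The optimal gain is
\[
J^\ast(s)=\sup_\pi\,\liminf_{N\to\infty}\frac1N\,\E^\pi\Big[\sum_{t=1}^Nr(s_t,a_t)\,\Big|\,s_1=s\Big]\in[0,1],
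\]
and the regret is \eqref{eq:regret}.
We use only the following part of the multichain optimality equations.

\begin{assumption}[Multichain optimality]\label{as:opt}
We have $[PJ^\ast](s,a)\le J^\ast(s)$ for all $(s,a)$.
Moreover, there are $H\ge1$, $v^\ast:\cS\to[0,H]$ and $\pi^\ast:\cS\to\cA$ such that, for every $s$ and for $a=\pi^\ast(s)$,
\[
[PJ^\ast](s,a)=J^\ast(s),\qquad J^\ast(s)+v^\ast(s)\le r(s,a)+[Pv^\ast](s,a).
\]
\end{assumption}

\emph{Every} finite MDP satisfies this assumption: take a deterministic gain-optimal policy and shift its bias to be nonnegative \cite[Chapters 8 and 9]{puterman}.
In that case the assumption only defines $H$.
The Bellman optimality equation assumed in \cite{wei,hong,ht} implies it, with $J^\ast$ constant.

We call $\Delta(s,a)=J^\ast(s)-[PJ^\ast](s,a)\ge0$ the \emph{irreversible loss} of an action.
Since $\E[J^\ast(s_1)-J^\ast(s_t)]=\sum_{\tau<t}\E\Delta(s_\tau,a_\tau)$, every learner satisfies
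\begin{equation}\label{eq:classical}
\E\Big[TJ^\ast(s_1)-\sum_{t=1}^Tr(s_t,a_t)\Big]=\E R_T+\sum_{t=1}^T(T-t)\,\E\Delta(s_t,a_t).
\end{equation}
In the worst case the last sum is linear in $T$ for any learner.
To see this, let the first action decide, in an unknown way, between two absorbing states with rewards $0$ and $1$.
Our goal is to control the other term, $R_T$.

\subsection{Linear MDPs}

\begin{assumption}[Linear MDP \cite{jin}]\label{as:lin}
There are a known map $\ph:\cS\times\cA\to\mathbb R^d$, a vector $\bm\theta$ and unknown signed measures $\bm\mu=(\mu_1,\dots,\mu_d)$ with
\[
r(s,a)=\langle\ph(s,a),\bm\theta\rangle,\qquad P(\cdot|s,a)=\langle\ph(s,a),\bm\mu(\cdot)\rangle.
\]
They satisfy $\|\ph(s,a)\|_2\le1$, $\|\bm\theta\|_2\le\sqrt d$ and $\sum_i|\mu_i|(\cS)^2\le d$.
\end{assumption}

Let $\nu=\sum_i|\mu_i|$.
The assumption and the identity $\langle\ph(s,a),\bm\mu(\cS)\rangle=1$ give
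\begin{equation}\label{eq:dominate}
P(\cdot|s,a)\le\nu,\qquad\nu(\cS)\le d,\qquad\|\ph(s,a)\|_2\ge d^{-1/2}.
\end{equation}
Write $\ph_t=\ph(s_t,a_t)$ and $\Lambda_t=I+\sum_{\tau<t}\ph_\tau\ph_\tau^\top$.
The ridge regression estimate of $Pf$ is
\[
[\widehat P_tf](s,a)=\ph(s,a)^\top\Lambda_t^{-1}\sum_{\tau<t}\ph_\tau f(s_{\tau+1}).
\]

\subsection{Previous Work}\label{sec:previous}

Hong and Tewari \cite{ht} run optimistic value iteration for a discounted problem and clip each iterate $\tV$ to a window $[m_t,m_t+W]$, with $W$ of order $H$.
The regression error then scales with $W$ instead of the effective horizon.
As in \cite{hong}, the iterates are executed in reverse order, so value iteration need not converge.

\paragraph{Thresholds from Visited States}
The lower clip matters to the regret only when the learner lands in a state whose estimate is below the threshold.
They therefore set $m_{t+1}=\min\{m_t,\tV(s_{t+1})\}$ and charge the error to the decrease of $m_t$, which telescopes.
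This is the idea we build on.
We do not use their second device, which compares iterates computed under different thresholds, and none of our proofs relies on their lemmas.

\paragraph{Obstacles in the Multichain Case}
A threshold that only decreases cannot follow a gain that increases by chance.
A more serious obstacle is that clipping destroys optimism wherever the window is placed, even if $P$ is known.

Consider absorbing states $s^+$ and $s^-$ with rewards $1$ and $\frac12$, and an initial state $s^\circ$ with two actions.
\emph{Stay} is a self-loop with reward $\frac12+\frac p4$.
\emph{Leave} has reward $0$ and moves to $s^+$ with probability $p$ and to $s^-$ otherwise.
Here $J^\ast(s^\circ)=\frac12+\frac p2$, $H=1$ and $\Delta\equiv0$.
Start clipped value iteration from a constant.
By induction every iterate satisfies $V(s^-)\le V(s^\circ)$, and clipping forces $V(s^+)\le V(s^\circ)+W$.
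Leaving therefore appears to gain at most $pW$, and it forgoes a reward larger than $\frac12$.
For $p=1/(2W)$ the greedy policy stays forever, and $R_T=T/(8W)$.
Balancing this against a statistical error of $W\sqrt T$ would give only $T^{3/4}$.

\section{Algorithm Design and Analysis}

Algorithm~\ref{alg} is called \textit{\underline{M}ulti\underline{c}hain \underline{L}east \underline{S}quares \underline{C}lipped \underline{V}alue \underline{I}teration with \underline{U}pper \underline{C}onfidence \underline{B}ound} (MC-LSCVI-UCB).
It takes a confidence level $\delta\in(0,1]$ and a guess $H_0\ge1$ for $H$.
The guess may be too small or too large.
With $c_\beta\ge1$ the absolute constant of Lemma~\ref{lem:regression}, the parameters are
\begin{equation}\label{eq:params}
\begin{gathered}
\iota=\ln(24dAT/\delta),\qquad D=d^3\iota^3,\qquad L=\big\lceil\sqrt{T/D}\,\big\rceil,\qquad\eta=\sqrt{D/T}\,/H_0,\\
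B=460\,d\iota^2,\qquad\beta=c_\beta d\iota,\qquad n=\lceil12\iota\rceil.
\end{gathered}
\end{equation}

\subsection{Clipping with Free Restarts}

We express the threshold as a reward rate $\rho$.
Subtracting $\rho$ from all rewards lets us keep the window fixed at $[0,W]$.
The candidate widths and thresholds are
\[
\mathcal W=\{2^iH_0:i=0,\dots,\lceil\log_2L\rceil\},\qquad\mathcal R=\{0,\tfrac1L,\dots,1\}.
\]
Time is divided into \emph{epochs}.
At the first step $\bar t$ of an epoch, the algorithm runs value iteration for every $(W,\rho)\in\mathcal W\times\mathcal R$.
It starts from $V_0^{W,\rho}\equiv W$ and, for $j\in[L]$, sets
\begin{equation}\label{eq:vi}
\begin{aligned}
Q_j^{W,\rho}(s,a)&=r(s,a)-\rho+[\widehat P_{\bar t}V_{j-1}^{W,\rho}](s,a)+2\beta W\|\ph(s,a)\|_{\Lambda_{\bar t}^{-1}}+2LB\,\omega(s,a),\\
\tV_j^{W,\rho}(s)&=\max_aQ_j^{W,\rho}(s,a),\qquad V_j^{W,\rho}(s)=\Clip\big(\tV_j^{W,\rho}(s);0,W\big).
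\end{aligned}
\end{equation}
The index $j$ counts the remaining steps.
The term $2LB\omega$ is the dispersion bonus, defined in Section~\ref{sec:bonus}.

Each epoch is divided into \emph{blocks} of at most $L$ steps.
A pair $(W,\rho)$ is \emph{admissible} at $s$ if $\tV_L^{W,\rho}(s)\ge0$.
A block uses the pair that maximizes $\rho-\eta W^2$ among those admissible at its first state.
It ends early if the learner reaches a state whose unclipped value is negative.

Up to estimation error, the shortfall $\sum_t(\rho-r(s_t,a_t))$ of a block is at most its final clipped value minus its initial clipped value.
If the block ends below the window, the final value is $0$ and the restart costs nothing.
Thus we never have to count these restarts, or to compare iterates across thresholds.

\begin{algorithm}[t]
\caption{MC-LSCVI-UCB}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Horizon $T$, confidence level $\delta$, guess $H_0\ge1$, parameters \eqref{eq:params}.
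\STATE $\Lambda_1\gets I_d$, $\Gamma_1\gets I_{d^2}$. Observe $s_1$.
\FOR{$t=1,\dots,T$}
\IF{$t=1$ or $\det\Lambda_t\det\Gamma_t>2\det\Lambda_{\bar t}\det\Gamma_{\bar t}$}
\STATE Start an epoch: $\bar t\gets t$, $j\gets0$. Draw a new $\omega$ by \eqref{eq:sketch} and run \eqref{eq:vi}.
\ENDIF
\IF{$j=0$ or $\tV_j^{W,\rho}(s_t)<0$}
\STATE Start a block: $j\gets L$.
\STATE Let $(W,\rho)$ maximize $\rho-\eta W^2$ over the pairs admissible at $s_t$. Use $(H_0,0)$ if there is none.
\ENDIF
\STATE Play $a_t\in\argmax_aQ_j^{W,\rho}(s_t,a)$ and observe $s_{t+1}$.
\STATE $j\gets j-1$, $\Lambda_{t+1}\gets\Lambda_t+\ph_t\ph_t^\top$. Compute $\Gamma_{t+1}$ by \eqref{eq:gamma}.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Bounded Variation of the Gain}

In the example of Section~\ref{sec:previous}, clipping fails because the gain after leaving is random.
We measure this randomness by the \emph{dispersion}
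\[
\kappa(s,a)=\E\,|J^\ast(s')-J^\ast(s'')|,\qquad s',s''\text{ drawn independently from }P(\cdot|s,a).
\]
We show that no policy can accumulate much dispersion.
The first step uses only the rank of $P$.

\begin{lemma}[Anchors]\label{lem:anchor}
For every $f:\cS\to[0,1]$ there is a set $\mathcal C\subset[0,1]$ of at most $d$ points with the following property.
For each $(s,a)$, some $c\in\mathcal C$ satisfies $P(f\le c\,|\,s,a)\ge\frac15$ and $P(f\ge c\,|\,s,a)\ge\frac15$.
\end{lemma}

Apply this to $f=J^\ast$.
At every step, the process $J^\ast(s_t)$ reaches or crosses one of $d$ fixed points with probability at least $\frac15$.
A bounded supermartingale can travel only a limited distance in steps that cross a fixed point.
This leads to the following bound.

\begin{lemma}[Variation of the gain]\label{lem:variation}
For any initial state and any history-dependent randomized policy,
\[
\E\sum_{t=1}^T|J^\ast(s_{t+1})-J^\ast(s_t)|\le56\,d\ln(1+T).
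\]
Moreover, with probability at least $1-\delta/4$,
\begin{equation}\label{eq:budget}
\sum_{t=1}^T\Big(|J^\ast(s_{t+1})-J^\ast(s_t)|+\kappa(s_t,a_t)\Big)\le B.
\end{equation}
\end{lemma}

The factor $d$ cannot be improved.
Take the symmetric random walk on $\{0,\dots,d-1\}$ with absorbing ends and reward $i/(d-1)$ in state $i$.
Started in the middle, it makes about $d^2/4$ moves in expectation, and each changes the gain by $1/(d-1)$.

\subsection{Dispersion Bonus}\label{sec:bonus}

The learner does not observe $\kappa$.
However, \eqref{eq:budget} shows that a pair played $N$ times has $\kappa\le B/N$.
To extend this to unseen pairs, we use that $\kappa$ is linear in the lifted feature
$\bx(s,a)=\mathrm{vec}(\ph(s,a)\ph(s,a)^\top)\in\mathbb R^{d^2}$.
With $\bx_t=\bx(s_t,a_t)$, which is nonzero by \eqref{eq:dominate}, define
\begin{equation}\label{eq:gamma}
\Gamma_1=I,\qquad\Gamma_{t+1}=\Gamma_t+\bx_t\bx_t^\top\big/\|\bx_t\|_{\Gamma_t^{-1}}.
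\end{equation}
The normalization makes $\|\bx\|_{\Gamma_t^{-1}}$ behave like $1/N$ instead of $1/\sqrt N$.

\begin{lemma}\label{lem:certificate}
We always have $\Gamma_t\preceq t^2I$ and $\sum_{t=1}^T\|\bx_t\|_{\Gamma_t^{-1}}\le2d^2\log_2(1+T)$.
If \eqref{eq:budget} holds, then $\kappa(s,a)\le B\|\bx(s,a)\|_{\Gamma_t^{-1}}$ for all $t\in[T]$ and all $(s,a)$.
\end{lemma}

Using this norm directly would give the value functions $d^4$ parameters, which costs a factor $d$ in the regret.
Instead, each epoch draws a fresh matrix $G\in\mathbb R^{n\times d^2}$ of independent standard Gaussians and sets
\begin{equation}\label{eq:sketch}
\omega(s,a)=n^{-1/2}\big\|G\,\Gamma_{\bar t}^{-1/2}\bx(s,a)\big\|_2.
\end{equation}
Call a state $s$ \emph{distorted} in the epoch if, for some action $a$, the ratio $\omega(s,a)/\|\bx(s,a)\|_{\Gamma_{\bar t}^{-1}}$ lies outside $[\frac12,2]$.
Since $n$ is only logarithmic, distorted states may exist.
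No policy is likely to reach them, because all transitions are dominated by the single measure $\nu$.

\begin{lemma}\label{lem:sketch}
With probability at least $1-\delta/4$, the following hold in every epoch:
(i) the set of distorted states has $\nu$-measure at most $1/T$;
(ii) $s_t$ is not distorted at any step $t$ of the epoch;
(iii) $\|G\|_F^2\le8nd^2T/\delta$.
\end{lemma}

\subsection{Regret Analysis}

The value functions in \eqref{eq:vi} have $\tO(d^2)$ parameters, which gives the following concentration bound.

\begin{lemma}\label{lem:regression}
There is an absolute constant $c_\beta$ for which the following holds with probability at least $1-\delta/4$.
In every epoch that satisfies Lemma~\ref{lem:sketch}(iii), every iterate $V=V_j^{W,\rho}$ satisfies
\[
\big|[\widehat P_{\bar t}V](s,a)-[PV](s,a)\big|\le\beta W\|\ph(s,a)\|_{\Lambda_{\bar t}^{-1}}\qquad\text{for all }(s,a).
\]
\end{lemma}

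Let $\mathcal E$ be the event that \eqref{eq:budget} and the conclusions of Lemmas~\ref{lem:sketch} and~\ref{lem:regression} all hold.
Then $\Prob(\mathcal E)\ge1-3\delta/4$.

\begin{lemma}[Optimism]\label{lem:optimism}
On $\mathcal E$, in every epoch, for all $(W,\rho)$ with $W\ge H$, all $j\in[L]$ and all undistorted $s$,
\[
\tV_j^{W,\rho}(s)\ge v^\ast(s)-j\,(\rho-J^\ast(s))_+.
\]
In particular, $(W,\rho)$ is admissible at $s$ if $\rho\le J^\ast(s)$.
\end{lemma}

We will show that $R_T\le\cO((H_0+H^2/H_0)\sqrt{DT})$.
Since $R_T\le T$ and $H_0+H^2/H_0\ge\max\{H_0,H\}$, we may assume that
\begin{equation}\label{eq:nontrivial}
\max\{H_0,H\}\le\sqrt{T/D}.
\end{equation}
Then $H\le L\le2\sqrt{T/D}$, and $\mathcal W$ contains a width $W_\ast$ with $H\le W_\ast\le\max\{H_0,2H\}$.

Let $W_t$, $\rho_t$ and $j_t$ be the values used to choose $a_t$.
Write $F_t=V_{j_t}^{W_t,\rho_t}$ and $F_t'=V_{j_t-1}^{W_t,\rho_t}$, both taken from the epoch that contains $t$.

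\begin{lemma}\label{lem:step}
On $\mathcal E$ and under \eqref{eq:nontrivial}, for every $t\in[T]$,
\[
\rho_t-r(s_t,a_t)\le[PF_t'](s_t,a_t)-F_t(s_t)+b_t,\qquad
b_t=5\beta W_t\|\ph_t\|_{\Lambda_t^{-1}}+6LB\|\bx_t\|_{\Gamma_t^{-1}}.
\]
\end{lemma}

Summing over $t$ gives, on $\mathcal E$,
\begin{align*}
R_T\le{}&\underbrace{\textstyle\sum_t(J^\ast(s_t)-\rho_t)}_{(a)}
+\underbrace{\textstyle\sum_t(F_t'(s_{t+1})-F_t(s_t))}_{(b)}\\
&+\underbrace{\textstyle\sum_t([PF_t'](s_t,a_t)-F_t'(s_{t+1}))}_{(c)}
+\underbrace{\textstyle\sum_tb_t}_{(d)}.
\end{align*}
We bound the four terms using $Z=\sum_tW_t^2$ and $\ell=\log_2(1+T)\le2\iota$.

\paragraph{Bounding (a)}
Consider a block that starts at $t_0$.
The state $s_{t_0}$ is undistorted, so the pair $(W_\ast,\lfloor LJ^\ast(s_{t_0})\rfloor/L)$ is admissible there by Lemma~\ref{lem:optimism}.
By the selection rule, every step $t$ of the block satisfies
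\[
\rho_t-\eta W_t^2\ge J^\ast(s_{t_0})-1/L-\eta W_\ast^2.
\]
Also, $J^\ast(s_t)-J^\ast(s_{t_0})$ is at most the variation of the gain within the block.
Blocks are disjoint and have at most $L$ steps, so \eqref{eq:budget} gives
\[
(a)\le LB+T/L+\eta TW_\ast^2-\eta Z.
\]

\paragraph{Bounding (b)}
Within a block we have $F_t'=F_{t+1}$.
A block $[t_0,t_1]$ therefore contributes $F_{t_1}'(s_{t_1+1})-F_{t_0}(s_{t_0})\le F_{t_1}'(s_{t_1+1})$.
There are three cases.
\begin{itemize}
\item The block is the last of its epoch. It contributes at most $\max\mathcal W\le2LH_0$. There are at most $4d^2\ell$ epochs, by Lemma~\ref{lem:det} in Appendix~\ref{app:regret}.
\item The block has $L$ steps. It contributes at most $W_{t_0}=\sum_{t=t_0}^{t_1}W_t/L$.
\item Otherwise, the block ended because the unclipped value at $s_{t_1+1}$ was negative. Then $F_{t_1}'(s_{t_1+1})=0$.
\end{itemize}
By the Cauchy--Schwarz inequality, $(b)\le8d^2\ell LH_0+\sqrt{TZ}/L$.

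\paragraph{Bounding (c)}
Given the history up to the choice of $a_t$, the $t$-th summand has mean zero and lies in an interval of length $W_t$.
Hoeffding's lemma gives $\E\exp(\eta\cdot(c)-\eta^2Z/8)\le1$.
By Markov's inequality, $(c)\le\eta Z/8+\iota/\eta$ with probability at least $1-\delta/4$.

\paragraph{Bounding (d)}
The Cauchy--Schwarz inequality and Lemmas~\ref{lem:certificate} and~\ref{lem:det} give
\[
(d)\le5\beta\sqrt{d\ell Z}+12LBd^2\ell.
\]

We now add the four bounds.
Both $\sqrt T/L$ and $\beta\sqrt{d\ell}$ are $\cO(\sqrt D)$.
Each of $LBd^2\ell$, $T/L$, $d^2\ell LH_0$ and $\iota/\eta$ is $\cO(H_0\sqrt{DT})$.
Hence, for an absolute constant $C$,
\[
R_T\le CH_0\sqrt{DT}+\eta TW_\ast^2+\big(C\sqrt{DZ}-\tfrac78\eta Z\big).
\]
For every $Z\ge0$, the expression in parentheses is at most $C^2D/\eta=C^2H_0\sqrt{DT}$.
Finally, $\eta TW_\ast^2\le(H_0+4H^2/H_0)\sqrt{DT}$.
This proves the main result.

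\begin{theorem}\label{thm}
Let Assumptions~\ref{as:opt} and~\ref{as:lin} hold.
For any initial state and any guess $H_0\ge1$, Algorithm~\ref{alg} satisfies, with probability at least $1-\delta$,
\[
\sum_{t=1}^T\big(J^\ast(s_t)-r(s_t,a_t)\big)\le\cO\Big(\Big(H_0+\frac{H^2}{H_0}\Big)\sqrt{d^3T\ln^3(24dAT/\delta)}\Big).
\]
The bound is $\tO(H\sqrt{d^3T})$ for $H_0=H$, and $\tO(H^2\sqrt{d^3T})$ for $H_0=1$.
\end{theorem}

The theorem also extends $\sqrt T$ bounds on the classical regret beyond constant gain.
Taking $\delta=1/T$ and using \eqref{eq:classical} with $R_T\le T$ gives the following.

\begin{corollary}\label{cor}
Suppose in addition that $\Delta\equiv0$.
Then Algorithm~\ref{alg} with $\delta=1/T$ satisfies
\[
\E\Big[TJ^\ast(s_1)-\sum_{t=1}^Tr(s_t,a_t)\Big]\le\tO\big((H_0+H^2/H_0)\sqrt{d^3T}\big).
\]
\end{corollary}

\subsection{Computational Complexity}

The functions in \eqref{eq:vi} are stored through their regression coefficients and evaluated only at visited states.
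There are $\tO(d^2)$ epochs.
Each factors $\Gamma_{\bar t}^{-1}$ in $\cO(d^6)$ operations, since a Cholesky factor gives $\omega$ the same law as the symmetric square root.
It then evaluates both bonuses at all past states in $\tO(TAd^2)$ operations.
Finally, it solves $\tO(L^2)=\tO(1+T/d^3)$ regressions at a cost of $\cO(TAd+d^2)$ each.
Each time step takes a further $\tO(LAd+Ad^2+d^4)$ operations to select a pair and an action and to update the matrices.
The total is $\tO(AT^2+Ad^4T+d^8)$ arithmetic operations, whatever the size of $\cS$.

\section{Conclusion}

A constant optimal gain is not needed for efficient learning with $\sqrt T$ regret in average-reward linear MDPs, and neither is prior knowledge of the span.
A clipping threshold chosen at visited states can follow a changing gain, because low rank limits how far the gain travels.
Our guarantee does not cover the irreversible losses in \eqref{eq:classical}, which no learner can avoid in general.
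Its dependence on $T$ is optimal up to logarithms.
We leave open whether the remaining factor $\sqrt{dH}$ above the lower bound, or the extra factor $H$ when the span is unknown, is necessary for multichain MDPs.

\appendix

\section{Concentration Inequalities}

\begin{lemma}[Theorem 1 of \cite{ay}]\label{lem:self}
Let $(\mathcal F_t)$ be a filtration.
Let $\ph_t$ be $\mathcal F_t$-measurable, and let $\varepsilon_t$ be $\mathcal F_{t+1}$-measurable with $\E[e^{y\varepsilon_t}|\mathcal F_t]\le e^{y^2\sigma^2/2}$ for all real $y$.
With probability at least $1-\delta'$, for all $t$,
\[
\Big\|\sum_{\tau<t}\ph_\tau\varepsilon_\tau\Big\|_{\Lambda_t^{-1}}^2\le2\sigma^2\ln\big(\det(\Lambda_t)^{1/2}/\delta'\big).
\]
\end{lemma}

\subsection{Proof of Lemma~\ref{lem:sketch}}

\begin{proof}
Condition on the history before $G$ is drawn, and fix $(s,a)$.
The ratio $\omega(s,a)^2/\|\bx(s,a)\|^2_{\Gamma_{\bar t}^{-1}}$ has the law of $\chi_n^2/n$.
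The Chernoff bound for its lower tail at $y<1$, or its upper tail at $y>1$, is $(ye^{1-y})^{n/2}$.
This is at most $e^{-n/4}$ for both $y=\frac14$ and $y=4$.
So a fixed state is distorted with probability at most $q=2Ae^{-n/4}\le2Ae^{-3\iota}$.

Let $\mathcal D_k$ be the set of distorted states in epoch $k$.
There are at most $T$ epochs, so Fubini's theorem and \eqref{eq:dominate} give $\E\sum_k\nu(\mathcal D_k)\le Tdq$.
By Markov's inequality, (i) fails with probability at most $T^2dq$.

For (ii), fix $t$.
If $t$ starts an epoch, then $G$ is drawn after $s_t$ is observed, and this case contributes probability at most $q$.
Otherwise $t$ belongs to the same epoch $k$ as $t-1$, and $s_t$ is drawn from a distribution dominated by $\nu$ after $\mathcal D_k$ is determined.
This case contributes at most $\E\sum_k\nu(\mathcal D_k)\le Tdq$.
Summing over $t$, the probability that (i) or (ii) fails is at most $3T^2dq\le\delta/8$.

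Finally, $\E\|G\|_F^2=nd^2$.
Markov's inequality and a union bound over epochs show that (iii) fails with probability at most $\delta/8$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:regression}}

\begin{proof}
For $f:\cS\to[0,1]$, let $\bm w_f=\int f\,d\bm\mu$, so that $Pf=\langle\ph,\bm w_f\rangle$ and $\|\bm w_f\|_2\le\sqrt d$.
Let
\[
\bm e_t(f)=\sum_{\tau<t}\ph_\tau\big(f(s_{\tau+1})-[Pf](s_\tau,a_\tau)\big).
\]
Then $\widehat P_tf-Pf=\ph^\top\Lambda_t^{-1}(\bm e_t(f)-\bm w_f)$, and hence
\begin{equation}\label{eq:ridge}
|\widehat P_tf-Pf|\le\big(\|\bm e_t(f)\|_{\Lambda_t^{-1}}+\sqrt d\big)\,\|\ph\|_{\Lambda_t^{-1}}.
\end{equation}
Let $\mathcal N$ be the deterministic finite set given by Lemma~\ref{lem:cover}.
Apply Lemma~\ref{lem:self} to each $f\in\mathcal N$, with $\sigma=\frac12$ and $\delta'=\delta/(4|\mathcal N|)$.
Since $\det\Lambda_t\le T^d$, with probability at least $1-\delta/4$ we have
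\[
\|\bm e_t(f)\|^2_{\Lambda_t^{-1}}\le d\ln T+\ln(4|\mathcal N|/\delta)\qquad\text{for all }t\in[T],\ f\in\mathcal N.
\]
For an iterate $V$ as in the statement, $V/W$ is within $1/T$ of some $f\in\mathcal N$ in the supremum norm.
Thus $\|\bm e_t(V/W)-\bm e_t(f)\|_{\Lambda_t^{-1}}\le2$.
For $V/W$, the factor in parentheses in \eqref{eq:ridge} is therefore at most
\[
\sqrt d+2+\sqrt{d\ln T+\ln(4|\mathcal N|/\delta)}\le C'd\iota\sqrt{1+\ln c_\beta},
\]
where the absolute constant $C'$ does not depend on $c_\beta$.
Choose $c_\beta\ge1$ with $C'\sqrt{1+\ln c_\beta}\le c_\beta$, and multiply by $W$.
\end{proof}

\section{Variation and Dispersion of the Gain}

\subsection{Proof of Lemma~\ref{lem:anchor}}

\begin{proof}
For $z=(s,a)$, write $P_z=P(\cdot|s,a)$ and
\[
I_z=\{c:P_z(f\le c)\ge\tfrac15,\ P_z(f\ge c)\ge\tfrac15\}.
\]
This set contains a median of $f$.
By monotonicity and one-sided continuity of the two probabilities, it is a closed interval $[l_z,u_z]\subseteq[0,1]$ with $P_z(f<l_z)\le\frac15$ and $P_z(f>u_z)\le\frac15$.
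In particular, $P_z(f\in I_z)\ge\frac35$.

No $d+1$ of these intervals are pairwise disjoint.
Indeed, suppose that $I_{z_1},\dots,I_{z_{d+1}}$ were, and consider the matrix
\[
M_{ik}=P_{z_i}(f\in I_{z_k})=\big\langle\ph(z_i),\bm\mu(\{f\in I_{z_k}\})\big\rangle.
\]
Its rank is at most $d$.
Its diagonal entries are at least $\frac35$, and the off-diagonal entries of each row are nonnegative with sum at most $\frac25$.
It is thus strictly diagonally dominant and has rank $d+1$, a contradiction.

It remains to find $d$ points that meet every interval.
Put $c_0=-\infty$.
As long as some $z$ has $l_z>c_{i-1}$, define $c_i=\inf\{u_z:l_z>c_{i-1}\}$.
Every interval with $c_{i-1}<l_z\le c_i$ contains $c_i$.
So if the construction stops after at most $d$ points, these points form the set $\mathcal C$.

Otherwise there is $z_{d+1}$ with $l_{z_{d+1}}>c_d$.
For $i=d,\dots,1$, the inequality $l_{z_{i+1}}>c_i$ and the definition of $c_i$ give a $z_i$ with $l_{z_i}>c_{i-1}$ and $u_{z_i}<l_{z_{i+1}}$.
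This produces $d+1$ disjoint intervals, which is impossible.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:variation}}

\begin{proof}
Let $\mathcal C$ be the anchors of $J^\ast$.
Put $\epsilon=1/T$, $\lambda=\ln(1+T)$ and $\psi(y)=\int_0^{|y|}\ln(1+u/\epsilon)\,du$.
Then $\psi''(y)=1/(|y|+\epsilon)$, and on $[-1,1]$ we have $0\le\psi\le\lambda$ and $|\psi'|\le\lambda$.
For $c\in\mathcal C$ define
\[
\Psi_c(y,g)=\psi(y-c)-\psi(g-c)-\psi'(g-c)(y-g)\ge0.
\]
Suppose that $c$ lies in the closed interval between $y$ and $g$.
Then $\psi''(u-c)\ge1/(|y-g|+\epsilon)$ for all $u$ in that interval, and Taylor's theorem gives
\begin{equation}\label{eq:cross}
\Psi_c(y,g)\ge\frac{|y-g|^2}{2(|y-g|+\epsilon)}\ge\frac{|y-g|-\epsilon}2.
\end{equation}

\emph{One step.}
Fix $(s,a)$ and its anchor $c$.
Let $g=J^\ast(s)$ and $Y=J^\ast(s')$ with $s'\sim P(\cdot|s,a)$, so that $g-\E Y=\Delta(s,a)$.

Suppose first that $g\ge c$, and let $m=\E[(g-Y)\mathbb I\{Y\le c\}]$.
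By \eqref{eq:cross}, $m\le2\E\Psi_c(Y,g)+\epsilon$.
Since $\Prob(Y\le c)\ge\frac15$, we also have $m\ge(g-c)/5$.
Therefore
\[
\E(g-Y)_+\le m+(g-c)\Prob(Y>c)\le m+\tfrac45(g-c)\le5m\le10\,\E\Psi_c(Y,g)+5\epsilon.
\]
If $g<c$, the same argument on the event $\{Y\ge c\}$ gives this bound for $\E(Y-g)_+$.
The quantities $\E(g-Y)_+$ and $\E(Y-g)_+$ differ by $\Delta(s,a)$.
So in both cases
\begin{equation}\label{eq:onestep}
\E|Y-g|\le20\sum_{c\in\mathcal C}\E\Psi_c(Y,g)+10\epsilon+\Delta(s,a).
\end{equation}

\emph{Summing over time.}
Write $g_t=J^\ast(s_t)$ and $\Delta_t=\Delta(s_t,a_t)\ge0$.
We have $\E\sum_t\Delta_t=g_1-\E g_{T+1}\le1$.
For each fixed $c\in\mathcal C$,
\[
\E\sum_{t=1}^T\Psi_c(g_{t+1},g_t)=\E\big[\psi(g_{T+1}-c)-\psi(g_1-c)\big]+\E\sum_{t=1}^T\psi'(g_t-c)\Delta_t\le2\lambda.
\]
Summing \eqref{eq:onestep} gives $\E\sum_t|g_{t+1}-g_t|\le40d\lambda+11\le56d\lambda$, because $\lambda\ge\ln2$.

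\emph{High probability.}
Let $X_t=|g_{t+1}-g_t|+\kappa(s_t,a_t)\in[0,2]$.
By the triangle inequality, $\kappa(s,a)\le2\E|Y-g|$.
Hence $\E\sum_tX_t\le168d\lambda$.
This holds for every initial state and policy, so it also bounds the conditional expectation of the remaining sum after any stopping time.

Let $\tau_0=0$.
Let $\tau_{i+1}$ be the first $t\le T$ with $\sum_{u=\tau_i+1}^tX_u>168e\,d\lambda$, or $\infty$ if there is none.
Markov's inequality gives $\Prob(\tau_{i+1}<\infty)\le e^{-1}\Prob(\tau_i<\infty)$.
For $k=\lceil\ln(4/\delta)\rceil\le\iota$, we thus have $\tau_k=\infty$ with probability at least $1-\delta/4$.
On that event,
$\sum_tX_t\le k(168e\,d\lambda+2)\le460\,d\lambda k\le B$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:certificate}}

\begin{proof}
For any $\bm y\in\mathbb R^{d^2}$, the Cauchy--Schwarz inequality gives
\[
\|\bm y\|^2_{\Gamma_{t+1}}=\|\bm y\|^2_{\Gamma_t}+\frac{\langle\bm y,\bx_t\rangle^2}{\|\bx_t\|_{\Gamma_t^{-1}}}
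\le\|\bm y\|^2_{\Gamma_t}+\|\bm y\|_{\Gamma_t}|\langle\bm y,\bx_t\rangle|
\le\Big(\|\bm y\|_{\Gamma_t}+\tfrac12|\langle\bm y,\bx_t\rangle|\Big)^2.
\]
By induction,
\begin{equation}\label{eq:lewis}
\|\bm y\|_{\Gamma_t}\le\|\bm y\|_2+\tfrac12\sum_{\tau<t}|\langle\bm y,\bx_\tau\rangle|.
\end{equation}
Since $\|\bx_\tau\|_2\le1$, this implies $\Gamma_t\preceq t^2I$.

Next, $\det\Gamma_{t+1}=(1+\|\bx_t\|_{\Gamma_t^{-1}})\det\Gamma_t$ and $\|\bx_t\|_{\Gamma_t^{-1}}\le1$.
Using $u\le\log_2(1+u)$ on $[0,1]$, we obtain
\[
\sum_{t=1}^T\|\bx_t\|_{\Gamma_t^{-1}}\le\log_2\det\Gamma_{T+1}\le2d^2\log_2(1+T).
\]

Finally, $\kappa(s,a)=\langle\bm k,\bx(s,a)\rangle$, where
$k_{ii'}=\iint|J^\ast(s')-J^\ast(s'')|\,\mu_i(ds')\mu_{i'}(ds'')$.
Since $|k_{ii'}|\le|\mu_i|(\cS)\,|\mu_{i'}|(\cS)$, we have $\|\bm k\|_2\le d$.
Because $\kappa\ge0$, \eqref{eq:lewis} and \eqref{eq:budget} give $\|\bm k\|_{\Gamma_t}\le d+B/2\le B$.
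The last claim follows from the Cauchy--Schwarz inequality.
\end{proof}

\section{Regret Analysis}\label{app:regret}

\begin{lemma}\label{lem:det}
Let $\ell=\log_2(1+T)$.
There are at most $4d^2\ell$ epochs, and $\sum_{t=1}^T\|\ph_t\|^2_{\Lambda_t^{-1}}\le d\ell$.
If $t$ lies in the epoch that starts at $\bar t$, then $\Lambda_t\preceq2\Lambda_{\bar t}$ and $\Gamma_t\preceq2\Gamma_{\bar t}$.
\end{lemma}

\begin{proof}
We have $\Lambda_t\preceq tI$ and $\Gamma_t\preceq t^2I$.
The product of the two determinants starts at $1$ and more than doubles from one epoch to the next.
So there are at most $1+d\ell+2d^2\ell\le4d^2\ell$ epochs.

Since $\det\Lambda_{t+1}=(1+\|\ph_t\|^2_{\Lambda_t^{-1}})\det\Lambda_t$ and $\|\ph_t\|_{\Lambda_t^{-1}}\le1$, the sum is at most $\log_2\det\Lambda_{T+1}\le d\ell$.

Both determinants are nondecreasing, so within an epoch each grows by a factor of at most $2$.
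The eigenvalues of $\Lambda_{\bar t}^{-1/2}\Lambda_t\Lambda_{\bar t}^{-1/2}$ are then at least $1$ and have product at most $2$, so each is at most $2$.
The same argument applies to $\Gamma_t$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:optimism}}

\begin{proof}
Fix the epoch and the pair $(W,\rho)$, and drop the superscripts.
Let $\mathcal D$ be the set of distorted states, and let $U_j=v^\ast-j(\rho-J^\ast)_+$.
Note that $U_j\le H\le W$.
In particular $V_0\ge U_0$.

Assume that $V_{j-1}\ge U_{j-1}$ outside $\mathcal D$.
On $\mathcal D$ we have $V_{j-1}\ge0\ge U_{j-1}-W$.
By \eqref{eq:dominate} and Lemma~\ref{lem:sketch}(i), it follows that $PV_{j-1}\ge PU_{j-1}-W/T$.

Fix $s\notin\mathcal D$ and let $a=\pi^\ast(s)$.
By \eqref{eq:dominate} and $\Lambda_{\bar t}\preceq TI$, we have $\beta\|\ph(s,a)\|_{\Lambda_{\bar t}^{-1}}\ge\beta/\sqrt{dT}\ge1/T$.
So the first bonus in \eqref{eq:vi} covers both the regression error of Lemma~\ref{lem:regression} and the loss $W/T$.
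Since $s$ is undistorted, Lemma~\ref{lem:certificate} shows that the second bonus is at least $L\kappa(s,a)$.
Hence
\[
Q_j(s,a)\ge r(s,a)-\rho+[Pv^\ast](s,a)-(j-1)\,[P(\rho-J^\ast)_+](s,a)+L\kappa(s,a).
\]
By Assumption~\ref{as:opt}, $J^\ast(s)$ is the mean of $J^\ast(s')$ under $P(\cdot|s,a)$.
Jensen's inequality therefore gives
\[
[P(\rho-J^\ast)_+](s,a)\le(\rho-J^\ast(s))_++\E|J^\ast(s')-J^\ast(s)|\le(\rho-J^\ast(s))_++\kappa(s,a).
\]
Using $j-1\le L$ and the inequality for $v^\ast$ in Assumption~\ref{as:opt}, we conclude that
\[
\tV_j(s)\ge Q_j(s,a)\ge v^\ast(s)+J^\ast(s)-\rho-(j-1)(\rho-J^\ast(s))_+\ge U_j(s).
\]
Thus $V_j(s)\ge\min\{\tV_j(s),W\}\ge U_j(s)$, which completes the induction.
If $\rho\le J^\ast(s)$, then $\tV_L(s)\ge v^\ast(s)\ge0$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:step}}

\begin{proof}
Drop the superscripts $(W_t,\rho_t)$.
We first check that $\tV_{j_t}(s_t)\ge0$.
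If $t$ does not start a block, the algorithm has just tested this inequality.
If $t$ starts a block, then $(W_\ast,0)$ is admissible at $s_t$ by Lemmas~\ref{lem:sketch}(ii) and~\ref{lem:optimism}, so the selected pair is admissible too.

The lower clip is therefore inactive at $s_t$, and $F_t(s_t)\le\tV_{j_t}(s_t)=Q_{j_t}(s_t,a_t)$.
By Lemma~\ref{lem:regression}, and because $s_t$ is undistorted,
\[
Q_{j_t}(s_t,a_t)\le r(s_t,a_t)-\rho_t+[PF_t'](s_t,a_t)+3\beta W_t\|\ph_t\|_{\Lambda_{\bar t}^{-1}}+4LB\|\bx_t\|_{\Gamma_{\bar t}^{-1}}.
\]
By Lemma~\ref{lem:det}, replacing $\bar t$ by $t$ in the two norms costs a factor of at most $\sqrt2$.
The claim follows from $3\sqrt2\le5$ and $4\sqrt2\le6$.
\end{proof}

\section{Covering Numbers}

\begin{lemma}\label{lem:cover}
There is a deterministic finite set $\mathcal N$ of functions $\cS\to[0,1]$ such that, in every epoch satisfying Lemma~\ref{lem:sketch}(iii), every function $V_j^{W,\rho}/W$ is within $1/T$ of a member of $\mathcal N$ in the supremum norm.
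Its size satisfies $\ln|\mathcal N|\le Cd^2\iota^2(1+\ln c_\beta)$, where the absolute constant $C$ does not depend on $c_\beta$.
\end{lemma}

\begin{proof}
Each such function has the form
\[
s\mapsto\Clip\Big(\max_a\big\{\langle\bm w,\ph(s,a)\rangle+c+\|M\ph(s,a)\|_2+\|M'\bx(s,a)\|_2\big\};0,1\Big).
\]
For $j=0$, take $c=1$ and all other parameters zero.
For $j\ge1$, take $c=-\rho/W$ and
\[
\bm w=\frac1W\Big(\bm\theta+\Lambda_{\bar t}^{-1}\sum_{\tau<\bar t}\ph_\tau V_{j-1}^{W,\rho}(s_{\tau+1})\Big),\qquad
M=2\beta\Lambda_{\bar t}^{-1/2},\qquad
M'=\frac{2LB}{W\sqrt n}\,G\,\Gamma_{\bar t}^{-1/2}.
\]
The parameter $(\bm w,c,M,M')$ has at most $(n+3)d^2$ coordinates.
Since $W\ge1$, $\Lambda_{\bar t}\succeq I$ and $\Gamma_{\bar t}\succeq I$, its Euclidean norm is at most
\[
R=(\sqrt d+T)+1+2\beta\sqrt d+2LBd\sqrt{8T/\delta}.
\]
Because $\|\ph\|_2\le1$ and $\|\bx\|_2\le1$, the map from parameters to functions is $2$-Lipschitz from the Euclidean norm to the supremum norm.
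The ball of radius $R$ has a $\frac1{2T}$-net with at most $(1+4RT)^{(n+3)d^2}$ points.
Let $\mathcal N$ be the image of this net.
The size bound follows from $n=\cO(\iota)$ and $\ln(1+4RT)=\cO(\iota+\ln c_\beta)$.
\end{proof}

\end{document}
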